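\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Closed-form range conditions for the ADRT\\
and a fast orthogonal projection for a single quadrant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the range of the single-quadrant approximate discrete Radon
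transform (ADRT) of $N\times N$ images, $N=2^n$, by closed-form conditions on the
data: $nN/2$ moment conditions of Helgason--Ludwig type, and an orthonormal
system of $N(N-1-n)/2$ signed sums. We deduce that the orthogonal projection onto
this range, and the Moore--Penrose inverse, can be applied to arbitrary data in
$\cO(N^2\log N)$ exact arithmetic operations after a data-independent setup, or
in $\cO(N^2\log^4N)$ operations with no setup. The norm of this inverse is
$N^{\log_2N-\log_2\log_2N+\cO(1)}$. We also characterize the range of the
four-quadrant ADRT by three difference identities.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 44A12, 65R10, 15A09, 65F20

\section{Introduction}

Integrating a function on the plane along every straight line gives its Radon
transform. These data are redundant. By the theorem of Helgason and Ludwig
\cite{Helgason,Ludwig}, a smooth compactly supported function on the space of
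lines is the transform of a smooth compactly supported function exactly when,
for each $l$, its $l$-th moment in the offset is a homogeneous polynomial of
degree $l$ in the unit normal. Measured data violate these conditions. A
description of the range should therefore provide both a test of consistency
and a way to find the nearest consistent data.

The approximate discrete Radon transform (ADRT) of Brady \cite{Brady} and of
G\"otz and Druckm\"uller \cite{GD} sums an $N\times N$ image, $N=2^n$, along
digital lines in $\cO(N^2\log N)$ operations. It consists of four quadrants, each
covering a quarter of the directions. Press \cite{Press} inverted it by a
multigrid iteration, and Rim \cite{Rim20} showed that consistent data from one
quadrant can be inverted exactly at the cost of the forward transform.

The range of one quadrant was determined by Li, Ren and Rim \cite{LRR}. Their
main theorem says that it is cut out by $N(N-1)/2$ linearly independent
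constraints. The constraints are recursive: one runs the inversion formula and
imposes mass and support conditions on the output of each level. This decides
whether the data are consistent, but it gives neither their distance to the range
nor the nearest point of the range.

Later work has concentrated on the four-quadrant transform. Li, Otness, Ren and
Rim \cite{LORR} found spectral decompositions of its levels and an
$\cO(N^2\log^2N)$ inverse for consistent data, and left an explicit fast
projection onto the range as an open problem; see the account in
\cite[\S1]{Rim26}. Rim \cite{Rim26} constructed oblique projections whose cost at
fixed precision is $\cO(N^{5/2}\log^{3/2}N/\sigma_{\min})$, where $\sigma_{\min}$
is the smallest singular value of the transform. That paper also interprets the
constraints of \cite{LRR} as the cancellation of a pole at offset frequency zero.
We know of no earlier algorithm of nearly linear cost for the orthogonal
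projection, even for one quadrant.

In this work we strengthen the theorem of \cite{LRR} to a characterization that
yields this projection. We view the single-quadrant ADRT as a matrix of
polynomials in a shift variable $z$, and treat the points $z=1$, $z=0$ and
$z=\infty$ separately. The point $z=1$, which is frequency zero, accounts for
exactly $nN/2$ constraints. They say that the $l$-th moment of the data is a
polynomial of degree at most $l$ in the binary digits of the slope. The key step
concerns the other two points. We show that at $z=0$ the ADRT has the same range
as an explicit isometry, and $z=\infty$ follows by symmetry. Hence all the
remaining constraints can be written in closed form as an orthonormal system
(Theorem~\ref{thm:range}).

This reduces least squares in $N^2$ unknowns to a structured linear system of
order $nN/2$. We conclude in Theorem~\ref{thm:main} that the orthogonal
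projection and the Moore--Penrose inverse for one quadrant cost
$\cO(N^2\log N)$ operations, as the forward transform does, after a setup of cost
$\cO(N^3\log^3N)$ that depends only on $N$. With no setup they cost
$\cO(N^2\log^4N)$. All counts refer to exact real arithmetic, and we do not
analyze rounding errors. The projection has norm one. Inversion from one
quadrant, in contrast, has been observed to be severely ill-conditioned
\cite{Oliva,Rim26}, and Theorem~\ref{thm:norm} determines the norm of the inverse
up to a fixed power of $N$.

We also characterize the range of the four-quadrant ADRT
(Theorem~\ref{thm:full}). For finitely supported data, three difference
identities between the quadrants are necessary and sufficient, so they imply all
the single-quadrant constraints. We do not obtain a fast orthogonal projection
for four quadrants.

Several of the tools are classical. Isometries built from sums, differences and
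delays are familiar from Golay sequences and paraunitary filter banks
\cite{Golay,Vaid}. The idea of representing a shift-invariant space as the range
of an isometry is that of the Beurling--Lax theorem \cite{Lax}. The fast solution
of the reduced system uses the displacement rank method of Kailath, Kung and Morf
\cite{KKM}.

\section{Digital lines and polynomial matrices}

This section fixes notation and restates known properties of the ADRT in terms of
polynomials. The formula for digital lines can be found in \cite{EK,LRR,Rim26},
and the matrix form of the levels, for $|z|=1$, in \cite[Lemma~3.1]{Rim26}.

Let $N=2^n$ with $n\ge1$, and let $I_N=\{0,\dots,N-1\}$. We identify a finitely
supported function $g:\ZZ\times I_N\to\RR$ with the vector of Laurent polynomials
\[
 g_s(z)=\sum_{h\in\ZZ}g(h,s)\,z^{N-1-h},\qquad s\in I_N .
\]
The coefficient of $z^r$ in $g_s$ is $g_s[r]$, and $g[r]=(g_s[r])_s\in\RR^N$. We
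use the dot product $f\cdot g=\sum_{r,s}f_s[r]g_s[r]$ and its norm $\|\cdot\|$.
The Euclidean norm on $\RR^N$ is $|\cdot|$, and the coordinate vectors are
$\delta_s$. We need the spaces
\[
\begin{aligned}
 \cF&:=\RR[z,z^{-1}]^N &&\text{(finitely supported functions)},\\
 \cP&:=\RR[z]^N &&\text{(those vanishing for $h\ge N$)},\\
 \cF_0&:=\{f\in\cP:\deg f_j\le N-1\} &&\text{(square images)},\\
 \cG&:=\{g\in\cP:\deg g_s\le N-1+s\} &&\text{(data supported in $-s\le h\le N-1$)}.
\end{aligned}
\]
Note that $\dim\cG=N^2+N(N-1)/2$.

\subsection{Levels and digital lines}

For vectors $u,v$ of equal length, let $[u,v]=(u_0,v_0,u_1,v_1,\dots)$. Let
$Z=\diag(1,z,z^2,\dots)$, with size determined by the vector it acts on. Then
\begin{equation}\label{eq:Z}
 Z[u,v]=[Z^2u,\ zZ^2v].
\end{equation}

\begin{definition}
For $1\le m\le n$, the \emph{level} $S_m:\cF\to\cF$ cuts a vector into
consecutive blocks of length $2^m$, and acts on a block with halves $a,b$ by
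\begin{equation}\label{eq:S}
 (a,b)\longmapsto[a+Zb,\ a+zZb].
\end{equation}
The \emph{single-quadrant ADRT} is $R:=S_n\cdots S_1$.
\end{definition}

This is the operator $R^n$ of \cite{LRR}. We number the binary digits of a slope
$s$ from the bottom and those of a column $j$ from the top:
\[
 s=\sum_{k=1}^n s_k2^{k-1},\qquad j=\sum_{k=1}^n j_k2^{n-k}.
\]
Put $s^{(k)}=\lfloor s/2^k\rfloor$, $\bar s=N-1-s$, $\bar j=N-1-j$ and
$\nu(j)=\sum_kj_k$, and define
\[
 s*j:=\sum_{k=1}^n j_ks_k,\qquad c(s,j):=\sum_{k=1}^n j_ks^{(k)},\qquad
 d(s,j):=c(s,j)+s*j .
\]
We will also use two isometric involutions of $\cF$,
\[
 (Jg)_s(z):=z^{N-1+s}g_s(1/z),\qquad \check f_j(z):=z^{N-1}f_{\bar j}(1/z).
\]
The first preserves $\cG$. The second is the half turn about the center of the
square, and $f\in\cF_0$ if and only if both $f$ and $\check f$ lie in $\cP$.

\begin{lemma}[Digital lines]\label{lem:lines}
The entries of $R$ are $R_{s,j}=z^{d(s,j)}$, that is,
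$Rf(h,s)=\sum_jf(h+d(s,j),j)$. Moreover,
\begin{equation}\label{eq:d}
 d(s,j)=\sum_{k=1}^ns_k\,d(2^{k-1},j),\qquad d(s,j)+d(s,\bar j)=s .
\end{equation}
In particular $R\cF_0\subset\cG$, and $JRf=R\check f$ for $f\in\cF$.
\end{lemma}

\begin{proof}
Follow column $j$ through the levels. At the level $S_{n-k+1}$ it contributes to
the first half of its block if $j_k=0$, and to the second half if $j_k=1$. The
entry at position $t$ of that half is sent to the positions $2t+s_k$,
$s_k\in\{0,1\}$, with the factor $z^{j_k(t+s_k)}$. So exactly one path leads from
$j$ to $s$, and on it $t=s^{(k)}$. The product of the factors is $z^{d(s,j)}$.

The first identity in \eqref{eq:d} holds because each $s^{(k)}$ is linear in the
digits of $s$. The second holds because $s^{(k)}+s_k=s^{(k-1)}-s^{(k)}$ sums to
$s$. It gives $0\le d(s,j)\le s$ and the last two assertions.
\end{proof}

\subsection{Exact inverse}

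The block map $[u,v]\mapsto(v-zu,\ Z^{-1}(u-v))$ is $1-z$ times the inverse of
\eqref{eq:S}. Composing these maps, and following the path above backwards, we
obtain a matrix $K$ with
\begin{equation}\label{eq:K}
 KR=RK=(1-z)^n\Id,\qquad K_{j,s}=(-1)^{s*j}(-z)^{\bar s*\bar j}z^{-c(s,j)} .
\end{equation}
Thus $R$ and $K$ are injective on $\cF$, and $K$ is a back-projection with
weights $\pm1$.

For $g\in\cG$, all exponents that occur in computing $Kg$ level by level are
$\cO(N)$, so $Kg$ costs $\cO(nN^2)$ operations. If $g=Rf$ with $f\in\cF_0$, then
$n$ cumulative sums recover $f$ from $Kg$ at the same cost. This is the inverse
of \cite{Rim20}, with the summations postponed to the end.

Finally, each level is, up to permutations, a direct sum of $N/2$ matrices of
order two with determinants of the form $z^t(z-1)$. Hence, for some integer $e$,
\begin{equation}\label{eq:det}
 \det R=\pm z^e(1-z)^{nN/2}.
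\end{equation}

\section{Range characterization}

By \eqref{eq:K}, the rational vector $R^{-1}g$ can fail to be a square image in
three ways. It can have a pole at $1$, have a pole at $0$, or grow too fast at
$\infty$. We find the constraints that exclude each of these, and then turn to
four quadrants.

\subsection{Moment constraints}

In this subsection $w\in I_N$ has its digits numbered like those of a column.

\begin{lemma}[Moment constraints]\label{lem:moment}
For $g\in\cF$ the following are equivalent.
\begin{enumerate}
\item[(i)] $g\in R\cF$.
\item[(ii)] For all $w\in I_N$ and $0\le l<\nu(w)$,
\begin{equation}\label{eq:moment}
 \sum_{h,s}(-1)^{s*w}\,h^l\,g(h,s)=0 .
\end{equation}
\item[(iii)] For $0\le l<n$, the moment $\sum_hh^lg(h,s)$ is a polynomial of
degree at most $l$ in the digits $s_1,\dots,s_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_{w,s}=(-1)^{s*w}$ be the Walsh--Hadamard matrix, so $HH^\top=N\Id$. By
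\eqref{eq:d},
\[
 (HR)_{w,j}=\prod_{k=1}^n\Bigl(1+(-1)^{w_k}z^{d(2^{k-1},j)}\Bigr),
\]
which is divisible by $(1-z)^{\nu(w)}$. So $HR=DY$, where
$D=\diag\bigl((1-z)^{\nu(w)}\bigr)$ and $Y$ is a polynomial matrix. Since
$\sum_w\nu(w)=nN/2$, \eqref{eq:det} shows that $\det Y$ is a nonzero constant
times a power of $z$. Hence $Y\cF=\cF$, and (i) is equivalent to $Hg\in D\cF$.

A Laurent polynomial $u$ is divisible by $(1-z)^\nu$ if and only if its
derivatives of order less than $\nu$ vanish at $1$. This means that
$\sum_r\pi(r)u[r]=0$ for every polynomial $\pi$ of degree less than $\nu$. As
$r=N-1-h$, we obtain the equivalence of (i) and (ii).

The rows of $H$ with $\nu(w)\le l$ span the polynomials of degree at most $l$ in
$s_1,\dots,s_n$, and the other rows span the orthogonal complement. So (ii) and
(iii) are equivalent.
\end{proof}

\subsection{Comparison Lemma}

We next change one factor $z$ in \eqref{eq:S} to $-1$.

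\begin{definition}
Let $V_m:\cF\to\cF$ act on each block of length $2^m$ by
\begin{equation}\label{eq:V}
 (a,b)\longmapsto2^{-1/2}\,[a+Zb,\ a-Zb],
\end{equation}
and let $U:=V_n\cdots V_1$.
\end{definition}

Each $V_m$ consists of shifts followed by orthogonal transformations of pairs of
entries. So $V_m$ and $U$ are isometric bijections of $\cF$. The next lemma shows
that the change leaves the range over power series unaltered.

\begin{lemma}[Comparison]\label{lem:compare}
We have $R\,\RR[[z]]^N=U\,\RR[[z]]^N$. Consequently, $f\in\cF$ belongs to $\cP$
if and only if $Rf\in U\cP$.
\end{lemma}

\begin{proof}
We prove by induction on $n\ge0$ that the two ranges are the same
$\RR[[z]]$-module $L_n$, and that
\begin{equation}\label{eq:inv}
 ZL_n\subset L_n .
\end{equation}
For $n=0$ we have $R=U=Z=1$. Assume both claims for $L=L_{n-1}$. The first $n-1$
levels act separately on the two halves of a vector. So each of the two ranges
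has the form
\[
 \{[a+Zb,\ a+\gamma Zb]:a,b\in L\},
\]
with $\gamma=z$ for $R$ and $\gamma=-1$ for $U$. In both cases $1-\gamma$ is a
unit of $\RR[[z]]$. We claim that this set equals
\begin{equation}\label{eq:Ln}
 \{[u,v]:u\in L,\ u-v\in ZL\},
\end{equation}
which does not depend on $\gamma$. Given $a,b\in L$, we have $u=a+Zb\in L$ because
$ZL\subset L$, and $u-v=(1-\gamma)Zb\in ZL$. Conversely, given $[u,v]$ in
\eqref{eq:Ln}, take $b=(1-\gamma)^{-1}Z^{-1}(u-v)\in L$ and $a=u-Zb\in L$. This
proves the claim.

If $[u,v]$ lies in \eqref{eq:Ln}, then $u,v\in L$. Hence $Z^2u\in L$ and
$Z^2u-zZ^2v\in Z^2L\subset ZL$. By \eqref{eq:Z}, $Z[u,v]$ lies in \eqref{eq:Ln}.
This proves \eqref{eq:inv} and completes the induction.

Both $R$ and $U$ are invertible over the field of formal Laurent series. So
$f\in\RR[[z]]^N$ if and only if $U^{-1}Rf\in\RR[[z]]^N$. For $f\in\cF$ both
vectors lie in $\cF$, and $\cF\cap\RR[[z]]^N=\cP$.
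\end{proof}

\subsection{Corner constraints}

Since the levels of $U$ are isometries, the orthogonal complement of $U\cP$ in
$\cP$ can be found one level at a time.

\begin{definition}
A triple $(j,t,q)$ is \emph{admissible of depth $k$}, where $1\le k\le n$, if
$j\in I_N$ is an odd multiple of $2^{n-k}$ and $1\le q\le t<2^{n-k}$. For such a
triple let
\begin{equation}\label{eq:omega}
 \omega_{j,t,q}:=V_n\cdots V_{n-k+1}\bigl(z^{-q}\delta_{j+t}\bigr).
\end{equation}
The family of these vectors, over all depths, is denoted by $\Omega$.
\end{definition}

Following paths as in Lemma~\ref{lem:lines} gives the closed form
\begin{equation}\label{eq:omega2}
 \omega_{j,t,q}=2^{-k/2}\sum_{s:\ s^{(k)}=t}(-1)^{s*j}\,z^{c(s,j)-q}\,\delta_s .
\end{equation}

\begin{lemma}[Orthogonality]\label{lem:corner}\leavevmode
\begin{enumerate}
\item[(i)] $\cP=U\cP\oplus\Span\Omega$, and the sum is orthogonal.
\item[(ii)] $\Omega\cup J\Omega$ is an orthonormal system of $N(N-1-n)/2$ vectors
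in $\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=n-k+1$. The right side of \eqref{eq:V} is a vector of polynomials if and
only if $a$ and $Zb$ are. Therefore
\[
 V_m^{-1}\cP=\cP\oplus\Span\{z^{-q}\delta_{j+t}:(j,t,q)\text{ admissible of depth }k\}.
\]
The sum is orthogonal, and the monomials listed are orthonormal. Applying the
isometry $V_n\cdots V_m$ gives the orthogonal sum
\[
 V_n\cdots V_{m+1}\cP=V_n\cdots V_m\cP\oplus
 \Span\{\omega_{j,t,q}\text{ of depth }k\}.
\]
Combining these for $m=n,\dots,1$ proves (i), and shows that $\Omega$ is
orthonormal. Then so is $J\Omega$.

In \eqref{eq:omega2} we have $j_k=1$, so $t\le c(s,j)\le s$. Hence the exponent in
entry $s$ of $\omega_{j,t,q}$ lies in $[0,s-1]$, and the exponent in entry $s$ of
$J\omega_{j,t,q}$ lies in $[N,N-1+s]$. Thus both families lie in $\cG$, and the
supports of one are disjoint from those of the other. Finally,
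\[
 \#\Omega=\sum_{k=1}^n2^{k-1}\binom{2^{n-k}}2
 =\frac N4\sum_{k=1}^n(2^{n-k}-1)=\frac{N(N-1-n)}4 . \qedhere
\]
\end{proof}

The vectors in $\Omega$ involve only lines that leave the square through its top
edge. Those in $J\Omega$ involve only lines that enter through its bottom edge.

\subsection{Characterization of $R\cF_0$}

We can now state the constraints in the original coordinates.

\begin{theorem}[Range of one quadrant]\label{thm:range}
A function $g\in\cG$ belongs to $R\cF_0$ if and only if it satisfies the moment
constraints \eqref{eq:moment} and, for each $k$ and each admissible $(j,t,q)$ of
depth $k$,
\begin{align}
 2^{-k/2}\sum_{s:\ s^{(k)}=t}(-1)^{s*j}\,g\bigl(N-1+q-c(s,j),\,s\bigr)&=0,
 \label{eq:top}\\
 2^{-k/2}\sum_{s:\ s^{(k)}=t}(-1)^{s*j}\,g\bigl(c(s,j)-s-q,\,s\bigr)&=0.
 \label{eq:bottom}
\end{align}
These $N(N-1)/2$ constraints are linearly independent on $\cG$, and the
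$N(N-1-n)/2$ constraints \eqref{eq:top}--\eqref{eq:bottom} are orthonormal.
\end{theorem}

\begin{proof}
By \eqref{eq:omega2}, the left sides of \eqref{eq:top} and \eqref{eq:bottom} are
$g\cdot\omega_{j,t,q}$ and $g\cdot J\omega_{j,t,q}$. By Lemma~\ref{lem:moment},
the moment constraints hold if and only if $g=Rf$ for some $f\in\cF$. In that
case Lemmas~\ref{lem:compare} and~\ref{lem:corner} give
\[
 f\in\cP\iff g\in U\cP\iff g\perp\Omega .
\]
The same argument for $Jg=R\check f\in\cG$ shows that $\check f\in\cP$ if and
only if $g\perp J\Omega$. This proves the characterization.

The number of constraints is $nN/2+N(N-1-n)/2=N(N-1)/2$. Since $R$ is injective,
this is the codimension of $R\cF_0$ in $\cG$, so the constraints are independent.
Orthonormality is Lemma~\ref{lem:corner}(ii).
\end{proof}

For example, when $N=4$ there are six constraints. Three say that the four sums
$\sum_hg(h,s)$ agree. The others are $g(3,2)=g(3,3)$, $g(-2,2)=g(-3,3)$, and
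\[
 \sum_hh\,\bigl(g(h,0)-g(h,1)-g(h,2)+g(h,3)\bigr)=0 .
\]

\subsection{Characterization for four quadrants}

Extend the members of $\cF$ by zero to $\ZZ^2$. For a function $u$ on $\ZZ^2$ put
\[
 \phi u(i,j)=u(i,N-1-j),\qquad \tau u(i,j)=u(j,i),\qquad
 \Delta u(i,j)=u(i,j)-u(i,j+1).
\]
The \emph{four-quadrant ADRT} of $f\in\cF_0$ is
$\mathbf Rf:=(Rf,\ R\phi f,\ R\tau f,\ R\phi\tau f)$. The maps
$\Id,\phi,\tau,\phi\tau$ represent the symmetries of the square modulo the half
turn. Since $R\check f=JRf$, other choices of representatives only relabel the
data.

\begin{theorem}[Range of four quadrants]\label{thm:full}
Let $g^1,\dots,g^4\in\cF$. Then $(g^1,\dots,g^4)\in\mathbf R\cF_0$ if and only
if, on all of $\ZZ^2$,
\begin{equation}\label{eq:full}
 Kg^2=\phi Kg^1,\qquad Kg^4=\phi Kg^3,\qquad \Delta^nKg^1=\tau\Delta^nKg^3 .
\end{equation}
\end{theorem}

\begin{proof}
Identify a finitely supported $u$ with $\sum u(i,j)z^{N-1-i}y^{N-1-j}$. Then
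$\tau$ exchanges $z$ and $y$, the difference $\Delta$ is multiplication by $1-y$,
and $\phi$ commutes with multiplication by $z$. Necessity follows from
\eqref{eq:K}; in particular, both sides of the third identity equal
$(1-y)^n(1-z)^nf$.

Conversely, the third identity reads $(1-y)^nKg^1=(1-z)^n\tau Kg^3$. The ring
$\RR[z^{\pm1},y^{\pm1}]$ has unique factorization, and $1-z$ and $1-y$ are
coprime. So there is a Laurent polynomial $f$ with
\[
 Kg^1=(1-z)^nf,\qquad \tau Kg^3=(1-y)^nf .
\]
The first equation shows that the exponents of $y$ in $f$ lie in $I_N$, and the
second shows the same for $z$. Hence $f\in\cF_0$. By \eqref{eq:K}, we have
$Kg^1=KRf$ and $Kg^3=KR\tau f$. The first two identities in \eqref{eq:full} then
give $Kg^2=KR\phi f$ and $Kg^4=KR\phi\tau f$. Injectivity of $K$ finishes the
proof.
\end{proof}

No mass, moment or corner constraint is assumed here, nor that the $g^i$ lie in
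$\cG$. By \eqref{eq:K}, each scalar equation in \eqref{eq:full} has integer
coefficients of modulus at most $N$. The equations are not independent, but an
independent system is now easy to give.

\begin{corollary}
In $\cG^4$, the range $\mathbf R\cF_0$ is cut out by the following $5N^2-2N$
linearly independent constraints: those of Theorem~\ref{thm:range} for each
quadrant, and the identities \eqref{eq:full} at the points of $I_N\times I_N$.
\end{corollary}

\begin{proof}
The constraints are necessary. If the first group holds, the data have the form
$(Rf^1,R\phi f^2,R\tau f^3,R\phi\tau f^4)$ with all $f^i\in\cF_0$. The second
group then says that
\[
 (1-z)^n\phi(f^2-f^1),\qquad(1-z)^n\phi\tau(f^4-f^3),\qquad(1-z)^n(1-y)^n(f^1-f^3)
\]
vanish in $\RR[z,y]/(z^N,y^N)$. As $1-z$ and $1-y$ are units of this ring, the
four images coincide. The number of constraints is
$2N(N-1)+3N^2=4\dim\cG-N^2$, which is the codimension of the range.
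\end{proof}

\section{Orthogonal projection onto the range}

We return to one quadrant, and regard $R$ as a map from $\cF_0$ to $\cG$. Let
$\Pi$ be the orthogonal projection of $\cG$ onto $R\cF_0$. The Moore--Penrose
inverse is $R^\dagger=R^{-1}\Pi$, so that $R^\dagger g$ minimizes $\|Rf-g\|$ over
square images $f$. We first estimate its norm, and then show how to apply $\Pi$
and $R^\dagger$.

\subsection{Norm of the inverse}

The norm of $R^\dagger$ is the largest value of $\|f\|/\|Rf\|$ over nonzero
$f\in\cF_0$. The lower bound below therefore applies to every left inverse of
$R$, even on consistent data.

\begin{theorem}\label{thm:norm}
For all $n\ge1$,
\[
 \Bigl(\frac N{4n}\Bigr)^n\le\|R^\dagger\|\le\Bigl(\frac{4\mathrm eN}n\Bigr)^n .
\]
Hence $\|R^\dagger\|=N^{\log_2N-\log_2\log_2N+\cO(1)}$.
\end{theorem}

\begin{proof}
Let $\lambda=\lfloor(N-1)/n\rfloor$, so that $\lambda\ge(N-n)/n\ge N/(2n)$. Put
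$\psi=(1+z+\dots+z^{\lambda-1})^n$ and $f=K(\psi\delta_0)$. By \eqref{eq:K},
$f_j=(-z)^{n-\nu(j)}\psi$ has degree at most $n\lambda\le N-1$, so $f\in\cF_0$.
The Cauchy--Schwarz inequality gives $\|f\|=\sqrt N\|\psi\|\ge\psi(1)=\lambda^n$.
On the other hand, $Rf=(1-z^\lambda)^n\delta_0$ has norm at most $2^n$. This
proves the lower bound.

The entries of $K$ are signed shifts, so $\|K\|\le N$. Any $f\in\cF_0$ is obtained
from $KRf=(1-z)^nf$ by multiplying by $\sum_{r=0}^{N-1}\binom{r+n-1}{n-1}z^r$ and
discarding the terms of degree at least $N$. By the triangle inequality,
\[
 \|f\|\le\binom{N+n-1}nN\,\|Rf\|\le\frac{(2N)^n}{n!}\,2^n\,\|Rf\| .
\]
The upper bound follows from $n!\ge(n/\mathrm e)^n$.
\end{proof}

\subsection{Reduction to a Gram matrix}

Let $P_+:\cF\to\cP$ discard the negative powers of $z$. Then $UP_+U^{-1}$ is the
orthogonal projection of $\cF$ onto $U\cP$. By Lemma~\ref{lem:corner}, the
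orthogonal projection of $\cG$ onto the orthogonal complement of
$\Omega\cup J\Omega$ is
\begin{equation}\label{eq:Q}
 Q=UP_+U^{-1}+JUP_+U^{-1}J-\Id .
\end{equation}

To handle the moment constraints we also use two-sided sequences
$p=(p[r])_{r\in\ZZ}$ in $\RR^N$ of arbitrary support. Laurent polynomial matrices
and $J$ act on these, with $(z^{-1}p)[r]=p[r+1]$ and
$(Jp)_s[r]=p_s[N-1+s-r]$. Let $\chi p\in\cG$ be the truncation of each $p_s$ to
$0\le r\le N-1+s$.

Put $\rho=nN/2$. For the $\rho$ pairs $(w,l)$ with $w\in I_N$ and $0\le l<\nu(w)$,
define the sequence $\mu_{w,l}$ by
\[
 (\mu_{w,l})_s[r]:=(-1)^{s*w}(r+l)^{\nu(w)-1}.
\]
For $x\in\RR^\rho$ let $p_x:=\sum x_{w,l}\mu_{w,l}$ and $Mx:=\chi p_x$. The
translates $(r+l)^{\nu-1}$, $0\le l<\nu$, span the polynomials of degree less than
$\nu$, because their successive differences have degrees $\nu-1,\dots,0$. So for
$g\in\cG$ the moment constraints are equivalent to $M^\top g=0$.

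\begin{lemma}[Reduction]\label{lem:reduce}
The $\rho\times\rho$ matrix $G:=M^\top QM$ is positive definite, and
\begin{equation}\label{eq:Pi}
 \Pi=Q-QMG^{-1}M^\top Q .
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:range}, the vectors in $\Omega\cup J\Omega$ and the columns of
$M$ form a basis of the orthogonal complement of $R\cF_0$ in $\cG$. They remain a
basis when $M$ is replaced by $QM$, whose columns are orthogonal to
$\Omega\cup J\Omega$. Hence $G=(QM)^\top QM$ is positive definite, and the
orthogonal projection onto that complement is $(\Id-Q)+QMG^{-1}M^\top Q$.
\end{proof}

\subsection{Structure of the Gram matrix}

For a two-sided sequence $p$, put $\Phi(p):=\sum_{\omega\in\Omega}(p\cdot\omega)^2$
and
\begin{equation}\label{eq:Gamma}
 \Gamma(p):=\|Q\chi p\|^2=\|\chi p\|^2-\Phi(p)-\Phi(Jp).
\end{equation}
Then $x^\top Gx=\Gamma(p_x)$. We first show that $G$ can be applied without
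forming any array of size $N^2$.

\begin{lemma}[Fast multiplication]\label{lem:mult}
For $x\in\RR^\rho$, the product $Gx$ can be computed in $\cO(n^3N)$ operations,
with no precomputed data.
\end{lemma}

\begin{proof}
Consider sequences whose $N$ entries are polynomials in $r$ of degree less than
$n$, and represent them by their $nN$ monomial coefficients. We get $p_x$ from $x$
by at most $N$ changes of basis of order at most $n$, followed by $n$ fast
Walsh--Hadamard transforms. This costs $\cO(n^2N)$.

The maps $J$ and $V_m^{-1}$ preserve this class of sequences. They consist of
scaled sums and differences of entries, and of substitutions $r\mapsto\pm r+a$.
Each substitution is an $n\times n$ matrix, which the binomial theorem supplies in
$\cO(n^2)$ operations. Let $X$ be the linear map that takes $x$ to the
coefficients of all the sequences
\[
 p_x,\qquad V_m^{-1}\cdots V_n^{-1}p_x,\qquad V_m^{-1}\cdots V_n^{-1}Jp_x
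 \qquad(1\le m\le n).
\]
Then $X$ is a product of explicit sparse matrices with $\cO(n^3N)$ nonzero entries
in total. So both $X$ and $X^\top$ can be applied in $\cO(n^3N)$ operations.

By \eqref{eq:omega},
\[
 p\cdot\omega_{j,t,q}=\bigl(V_{n-k+1}^{-1}\cdots V_n^{-1}p\bigr)_{j+t}[-q].
\]
Group the terms of $\Phi$ by the pair $(j,t)$; there are fewer than $nN/2$ such
pairs. Then \eqref{eq:Gamma} expresses $\Gamma(p_x)$ as a signed sum of $\cO(nN)$
terms $\sum_{r\in E}\pi(r)^2$. Here $\pi$ is one of the polynomials in $Xx$, and
$E$ is an interval of integers in $[-N,2N]$. Each term is a quadratic form in the
coefficients of $\pi$, with matrix $(\sum_{r\in E}r^{a+b})_{0\le a,b<n}$. Its
entries are differences of entries of one table of partial power sums, which costs
$\cO(nN)$ operations to build. Thus $G=X^\top WX$, where $W$ is symmetric and
block diagonal with $\cO(nN)$ blocks of order $n$. The bound follows.
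\end{proof}

The next lemma says that a shift changes $\Gamma$ only by two boundary terms.

\begin{lemma}[Boundary identity]\label{lem:boundary}
For every two-sided sequence $p$,
\begin{equation}\label{eq:boundary}
 \Gamma(p)-\Gamma(z^{-1}p)
 =\bigl|(U^{-1}p)[0]\bigr|^2-\bigl|(U^{-1}Jp)[-1]\bigr|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both sides depend on finitely many coefficients of $p$, so we may assume
$p\in\cF$. Lemma~\ref{lem:corner}(i) gives $\Phi(p)=\|P_+p\|^2-\|P_+U^{-1}p\|^2$.
Since $U^{-1}$ commutes with multiplication by $z$,
\[
 \Phi(p)-\Phi(z^{-1}p)=|p[0]|^2-\bigl|(U^{-1}p)[0]\bigr|^2 .
\]
Applying this to $zJp=J(z^{-1}p)$ in place of $p$, we get
\[
 \Phi(Jp)-\Phi(Jz^{-1}p)=-|(Jp)[-1]|^2+\bigl|(U^{-1}Jp)[-1]\bigr|^2 .
\]
Finally,
\[
 \|\chi p\|^2-\|\chi z^{-1}p\|^2=\sum_s\bigl(p_s[0]^2-p_s[N+s]^2\bigr)
 =|p[0]|^2-|(Jp)[-1]|^2 .
\]
Subtracting the first two identities from the third gives \eqref{eq:boundary}.
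\end{proof}

Multiplying by a stored copy of $G^{-1}$ would cost $\cO(n^2N^2)$. The boundary
identity and the argument of \cite{KKM} remove one factor of $n$.

\begin{lemma}[Fast inversion]\label{lem:solve}
There is a table of $\cO(nN^2)$ numbers, depending only on $N$ and computable in
$\cO(n^3N^3)$ operations, with which $G^{-1}x$ can be computed in $\cO(nN^2)$
operations for every $x\in\RR^\rho$.
\end{lemma}

\begin{proof}
Let $T$ be the matrix that sends the coordinate vector indexed by $(w,l)$ to the
one indexed by $(w,l+1)$ if $l<\nu(w)-1$, and to zero otherwise. Then $T^n=0$.

The right side of \eqref{eq:boundary} is a quadratic form of rank at most $2N$,
and $z^{-1}\mu_{w,l}=\mu_{w,l+1}$ for $l<\nu(w)-1$. By polarization,
$G-T^\top GT$ agrees with a matrix of rank at most $2N$ outside the $N-1$ rows and
$N-1$ columns with $l=\nu(w)-1$. So its rank is at most $4N$. Taking the Schur
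complement of each diagonal block of
$\left(\begin{smallmatrix}G&T^\top\\T&G^{-1}\end{smallmatrix}\right)$ shows that
\[
 \rank(G^{-1}-TG^{-1}T^\top)=\rank(G-T^\top GT)\le4N .
\]
Write $G^{-1}-TG^{-1}T^\top=AB^\top$ with $A,B\in\RR^{\rho\times4N}$. Telescoping
gives
\begin{equation}\label{eq:Ginv}
 G^{-1}x=\sum_{a=0}^{n-1}T^aA\,\eta_a,\qquad \eta_a:=B^\top(T^\top)^ax .
\end{equation}

For $0\le l<n$, let $A_l,B_l\in\RR^{N\times4N}$ and $x_l\in\RR^N$ have as their
row $w$ the row $(w,l)$ of $A$, $B$ and $x$, respectively, or zero if
$l\ge\nu(w)$. Then $\eta_a=\sum_{l<n-a}B_l^\top x_{l+a}$ is the coefficient of
$\xi^{n-1+a}$ in the first of the products
\[
 \Bigl(\sum_lB_l^\top\xi^{n-1-l}\Bigr)\Bigl(\sum_lx_l\xi^l\Bigr),\qquad
 \Bigl(\sum_lA_l\xi^l\Bigr)\Bigl(\sum_a\eta_a\xi^a\Bigr).
\]
By \eqref{eq:Ginv}, $(G^{-1}x)_{w,l}$ is entry $w$ of the coefficient of $\xi^l$ in
the second.

Both products have degree at most $2n-2$. The table consists of the values of the
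two matrix polynomials at $2n-1$ distinct points, and the inverse Vandermonde
matrix of these points. Each product then needs $\cO(n^2N)$ operations to evaluate
the vector polynomial, $\cO(nN^2)$ for the $2n-1$ matrix--vector products, and
$\cO(n^2N)$ to interpolate.

To build the table, form $G$ by $\rho$ applications of Lemma~\ref{lem:mult}, find
$G^{-1}$, $A$ and $B$ by Gaussian elimination, and evaluate the matrix
polynomials. These steps cost $\cO(n^4N^2)$, $\cO(\rho^3)$ and $\cO(n^2N^2)$,
respectively.
\end{proof}

\subsection{Fast projection and least squares}

Combining the preceding lemmas gives the main result.

\begin{theorem}[Orthogonal projection for one quadrant]\label{thm:main}
Let $N=2^n$ with $n\ge1$, and let $g\in\cG$ be arbitrary. With $\beta=M^\top Qg$,
\begin{equation}\label{eq:dist}
 \min_{f\in\cF_0}\|Rf-g\|^2
 =\sum_{\omega\in\Omega\cup J\Omega}(g\cdot\omega)^2+\beta^\top G^{-1}\beta .
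\end{equation}
This minimum, the projection $\Pi g$ and the minimizer $R^\dagger g$ can be
computed in exact arithmetic
\begin{enumerate}
\item[(i)] in $\cO(N^2\log N)$ operations, given a table of $\cO(N^2\log N)$
numbers that depends only on $N$ and costs $\cO(N^3\log^3N)$ operations to build;
\item[(ii)] in $\cO(N^2\log^4N)$ operations, with no precomputed data.
\end{enumerate}
\end{theorem}

\begin{proof}
The minimum equals $g\cdot(\Id-\Pi)g$, so \eqref{eq:dist} follows from
\eqref{eq:Pi} and Lemma~\ref{lem:corner}(ii).

By \eqref{eq:Q}, applying $Q$ takes $4n$ levels, acting on vectors whose exponents
are all $\cO(N)$. It therefore costs $\cO(nN^2)$. To apply $M$, compute the
coefficients of $p_x$ as in Lemma~\ref{lem:mult}, and evaluate its $N$ entries at
fewer than $2N$ points each. To apply $M^\top$, compute the $nN$ moments
$\sum_rr^lg_s[r]$ with $l<n$, and apply the transpose of the map $x\mapsto p_x$.
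Both cost $\cO(nN^2)$.

By \eqref{eq:Pi}, computing $\Pi g$ thus requires $\cO(nN^2)$ operations and the
solution of the one system $Gx=\beta$. Since $\Pi g\in R\cF_0$, the exact inverse
then gives $R^\dagger g$ in $\cO(nN^2)$ further operations, and the minimum is
$\|g-\Pi g\|^2$.

For (i), solve the system by Lemma~\ref{lem:solve}. For (ii), use conjugate
gradients. In exact arithmetic this method solves a positive definite system of
order $\rho$ in at most $\rho$ steps, each consisting of one product with the
matrix and $\cO(\rho)$ other operations \cite{HS}. By Lemma~\ref{lem:mult}, the
total is $\cO(\rho\,n^3N)=\cO(n^4N^2)$.
\end{proof}

\end{document}
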